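# THE PRICE OF IRREVERSIBILITY IN NONPARAMETRIC SERIAL SACRIFICE EXPERIMENTS

Claude

*Autonomous unpublished manuscript*

Irreversible allocation rules are studied for serial sacrifice experiments in which the mean onset time is estimated without a parametric model. In contrast with the one-parameter case, irreversibility now causes a loss of first-order efficiency. The attainable risks are characterized by a convex program, and rules attaining them are constructed. With $N$ animals, the minimax factor lost against the locally optimal design is asymptotic to $\frac14\log N$, and the minimax excess of the normalized risk tends to $1/(4e^2)$. For log-concave onset densities, however, a single arcsine rule has efficiency at least $2/3$.

## 1. Introduction.

Let $G$ be an unknown distribution function on $[0,\infty)$, and let $\Pi_t$ be the Bernoulli population with success probability $G(t)$. An allocation rule chooses at most $N$ times $\phi_1,\phi_2,\dots$ and observes $X_n$ from $\Pi_{\phi_n}$. Each time may depend on the earlier observations and on an auxiliary randomization. Following Hu and Wei (1989), we call the rule *irreversible* if

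$$\phi_1\le\phi_2\le\cdots. \tag{1.1}$$

This describes the serial sacrifice experiment of Bergman and Turnbull (1983). A cohort of $N$ animals ages together, $G$ is the distribution of the onset time of a hidden tumor, and a sacrifice at age $t$ reveals whether the onset has occurred.

For a one-parameter model and finitely many sacrifice times, Hu and Wei showed that (1.1) costs only $O(\log N)$ units of Fisher information out of a total of order $N$. The asymptotic efficiency is therefore 1. This is possible because, under their model, early sacrifices predict the whole curve $G$. Without a model, the experimenter must ration the animals without knowing how many will be needed later. We ask what (1.1) costs in that case.

We consider estimation of the mean $\mu=\int_0^\infty(1-G)\,dt$. A *procedure* is a rule together with an estimator $\hat\mu$, and its normalized risk is

$$R_N(G)=N\,E_G(\hat\mu-\mu)^2 .$$

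Write $\sigma(p)=\{p(1-p)\}^{1/2}$. If the times are drawn from a density $w$, the efficient asymptotic variance is, under regularity conditions,

$$\int\sigma^2(G(t))/w(t)\,dt \tag{1.2}$$

[see Huang and Wellner (1995)]. This is minimized by $w\propto\sigma(G)$ [Jewell, van der Laan and Shiboski (2006)]. The minimum is $S(G)^2$, where

$$S(G)=\int_0^\infty\sigma(G(t))\,dt .$$

We call $S(G)$ the *spread* of $G$ and use $S(G)^2$ as the benchmark.

Let $\mathscr G$ be the class of all distributions on $[0,1]$, so that $0\le S(G)\le\frac12$. A *target* is a positive, nondecreasing, Lipschitz function $u$ on $[0,\frac12]$. Define

$$\rho_N(u)=\inf\,\sup_{G\in\mathscr G}R_N(G)/u(S(G)),$$

where the infimum, here and in Theorem 1, is over all irreversible procedures. Let $r(u)$ be the minimum of the following problem, which takes the place of the linear program of Hu and Wei.

**PROBLEM A.** Minimize $\int_0^{1/2}z(s)\,ds$ over measurable $z>0$ satisfying

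$$\int_0^s dt/z(t)\le u(s)\qquad\text{for }0\le s\le\tfrac12 .$$

**THEOREM 1.** (i) *Let $u$ be a target, and let $v$ be the greatest convex function on $[0,\frac12]$ with $v(0)=0$ and $v\le u$. Then*

$$\lim_{N\to\infty}\rho_N(u)=r(u)=\int_0^{1/2}ds/v'(s).$$

(ii) *Let $u_a(s)=(s\vee a)^2$. Uniformly in $N^{-1/2}\le a\le\frac12$,*

$$\rho_N(u_a)\sim1+\tfrac12\log\frac1{2a}. \tag{1.3}$$

*In particular,*

$$\inf\,\sup_{G\in\mathscr G}\frac{E_G(\hat\mu-\mu)^2}{\max\{S(G)^2/N,\ 1/N^2\}}\sim\frac14\log N. \tag{1.4}$$

(iii) *The minimax regret satisfies*

$$\lim_{N\to\infty}\ \inf\,\sup_{G\in\mathscr G}\,[R_N(G)-S(G)^2]=\frac1{4e^2}.$$

*All these bounds are attained asymptotically with unbiased estimators.*

Some floor is needed in (1.4), because a point mass has spread 0. The loss in Theorem 1 is due to (1.1) and not merely to ignorance of $G$. We shall see that if $Na^2\to\infty$, a pilot cohort of $o(N)$ animals reduces the factor (1.3) to 1.

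A shape restriction makes the loss bounded. Consider the *arcsine rule*, which aims to have used the fraction

$$F_0(G(t))=\frac2\pi\arcsin\sqrt{G(t)}$$

of the animals by age $t$. This prescription does not refer to the future of $G$.

**THEOREM 2.** *There is a sequence of irreversible procedures such that, for every $G$ with a log-concave density $g$ on $[0,\infty)$,*

$$\lim_{N\to\infty}R_N(G)=\pi\int_{\{g>0\}}\frac{\sigma^3(G(t))}{g(t)}\,dt\le\frac32\,S(G)^2. \tag{1.5}$$

*Equality holds for the uniform, exponential and truncated exponential distributions. For each fixed $a>0$, the bound $R_N(G)\le(\frac32+o(1))S(G)^2$ is uniform over the log-concave members of $\mathscr G$ with $S(G)\ge a$.*

We also show that every other function in place of $F_0$ gives a larger worst-case ratio in (1.2).

The theory of Hu and Wei was extended to Markovian rewards and ordered groups of populations by Chan, Fuh and Hu (2007). Chen (2021) and Jia, Li and Ravi (2023) studied monotone rules on a continuum of actions. These papers seek a single best action, and their regret is $o(N)$. Lau and Scarlett (2025, 2026) obtained rates for estimating a mean from binary queries and proved a gap between adaptive and nonadaptive queries. Their adaptive queries may come in any order, as may the strata in adaptive stratified sampling [Carpentier and Munos (2011)].

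The closest precedent for Problem A is one-way trading, where a fixed inventory is sold at prices that are revealed in turn, and the optimal competitive ratio is logarithmic [El-Yaniv, Fiat, Karp and Turpin (2001), Lin et al. (2019)]. We borrow from that work the principle of spending just enough to be safe if the opportunities should end at once. There the prices are observed exactly. Here their counterpart $\sigma(G(t))$ must be learned from the animals being rationed, with no smoothness and down to spreads of order $N^{-1/2}$.

Section 2 proves the lower bound in Theorem 1, and Section 3 constructs rules that attain it. Theorem 2 is proved in Section 4. Section 5 compares irreversible rules with fixed schedules and with two-cohort experiments.

## 2. A lower bound for the risk.

The first lemma shows that a single allocation must serve for all values of the spread.

**LEMMA 2.1.** *Let $0=s_0<\dots<s_J=\frac12$, $d_j=s_j-s_{j-1}$ and $0<\delta<1$. For every irreversible procedure there are $z_j>0$ with $\sum z_j\le1+\pi^2J^3/(\delta^2N)$ such that*

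$$\sup\{R_N(G):G\in\mathscr G,\ S(G)\le s_l\}\ge(1-\delta^2)\sum_{j=1}^l d_j^2/z_j,\qquad 1\le l\le J. \tag{2.1}$$

**REMARK.** For each $l$, the argument is that of the van Trees inequality [Gill and Levit (1995)].

**PROOF.** We may assume $0\le\hat\mu\le1$. Divide $[(1-\delta)/2,(1+\delta)/2]$ into $J$ equal consecutive intervals. Let $\theta_1,\dots,\theta_J$ be independent, where $\theta_j$ has the squared-cosine density $f_j$ on the $j$th interval, vanishing at its ends. The Fisher information of $f_j$ is $4\pi^2J^2/\delta^2$.

Let $G_{\theta,l}$ equal $\theta_j$ on $B_j=[2s_{j-1},2s_j)$ for $j\le l$, and equal 1 on $[2s_l,\infty)$. Then $G_{\theta,l}\in\mathscr G$ and $S(G_{\theta,l})\le s_l$. Let $T_j$ be the number of sacrifices in $B_j$, and let $K_j$ be the number of tumors among them.

By (1.1), $T_1,\dots,T_l$ are determined before any observation is made at an age $\ge2s_l$. Hence their law is the same under $G_{\theta,l}$ as under $G_{\theta,J}$. With $E$ including the average over $\theta$, the numbers

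$$z_j=(ET_j+\pi^2J^2/\delta^2)/N$$

are therefore the same for all $l\ge j$. Taking $l=J$ gives the stated bound on their sum.

Now fix $l$. For $j\le l$, the derivative in $\theta_j$ of the logarithm of the joint density of $\theta$ and the data is

$$D_j=\frac{f_j'(\theta_j)}{f_j(\theta_j)}+\frac{K_j-\theta_jT_j}{\theta_j(1-\theta_j)} .$$

Given $\theta$, the sums $K_j-\theta_jT_j=\sum_n1_{\{\phi_n\in B_j\}}(X_n-\theta_j)$ are terminal values of orthogonal martingales. Thus the $D_j$ are orthogonal, and

$$ED_j^2=\frac{4\pi^2J^2}{\delta^2}+E\frac{T_j}{\theta_j(1-\theta_j)}\le\frac{4Nz_j}{1-\delta^2}.$$

Integration by parts gives $E[(\hat\mu-\mu)D_j]=\partial\mu/\partial\theta_j=-2d_j$. The Cauchy–Schwarz inequality, applied to $\hat\mu-\mu$ and $\sum_{j\le l}d_jD_j/z_j$, now shows that the average of $R_N(G_{\theta,l})$ is at least the right side of (2.1). □

We next solve Problem A. Derivatives of convex functions are taken from the right.

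**LEMMA 2.2.** *The function $v'$ is bounded and bounded away from 0, and $z=1/v'$ solves Problem* A.

**PROOF.** The functions $2u(0)s$ and, for large $K$, $\{u(\frac12)-K(\frac12-s)\}^+$ are convex, vanish at 0 and lie below $u$. Hence $2u(0)\le v'\le K$ and $v(\frac12)=u(\frac12)$. Moreover, $v$ is affine near every interior point at which $v<u$, since otherwise a short chord would increase it.

The function $c=1/v'$ is feasible and nonincreasing, and the measure $d(-c^2)$ on $(0,\frac12)$ is carried by $\{v=u\}$. For feasible $z$, put $Z(s)=\int_0^sdt/z(t)$. Since $Z\le u$,

$$\int_0^{1/2}c^2(Z'-v')\,ds=c^2(\tfrac12-)\,(Z-v)(\tfrac12)+\int_{(0,1/2)}(Z-v)\,d(-c^2)\le0 .$$

Thus $\int c^2/z\le\int c$. It follows that $(\int c)^2\le\int z\int c^2/z\le\int z\int c$. □

For $u_a$ we have $v(s)=\max(as,s^2)$. For $u(s)=s^2+a^2$ with $0<a\le\frac12$, we have $v(s)=2as$ on $[0,a]$ and $v=u$ thereafter. Consequently

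$$r(u_a)=1+\tfrac12\log\frac1{2a},\qquad r(s^2+a^2)=\tfrac12+\tfrac12\log\frac1{2a}. \tag{2.2}$$

**COROLLARY 2.3.** *We have $\rho_N(u)\ge(1-o(1))r(u)$ for each target $u$, and uniformly for $u=u_a$, $N^{-1/2}\le a\le\frac12$.*

**PROOF.** Suppose that a procedure satisfies $R_N(G)\le\lambda u(S(G))$ on $\mathscr G$. In Lemma 2.1 put $\omega=\max_lu(s_l)/u(s_{l-1})$, and let $z=z_j/d_j$ on $(s_{j-1},s_j]$. By (2.1), $z$ is feasible for the target $\lambda\omega u/(1-\delta^2)$. Since $r(cu)=r(u)/c$ for constants $c>0$,

$$\lambda\ge\frac{(1-\delta^2)\,r(u)}{\omega\,\{1+\pi^2J^3/(\delta^2N)\}} .$$

Take $\delta=1/\log N$ and $J=1+\lceil\log^2N\rceil$. For fixed $u$, equally spaced $s_j$ give $\omega\to1$. For $u_a$ with $a<\frac12$, let $s_1=a,s_2,\dots,s_J$ be a geometric progression, so that $\omega\le e^{1/\log N}$. For $a=\frac12$, take $J=1$. □

## 3. Construction of minimax rules.

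Problem A suggests using about $Nz(s)\,ds/r(u)$ animals while the spread accumulated so far passes from $s$ to $s+ds$. We therefore need a running estimate of $\sigma(G(t))$. An underestimate inflates the variance, while an overestimate wastes animals. Lemmas 3.1 and 3.2 control these two errors. In this section $C$ denotes an absolute constant, which may change from line to line, and $S=S(G)$.

Fix an integer $k\ge2$ with $k^2\le N$, and a number $0<\tau\le\frac12$. Put

$$M=\lfloor N/k^2\rfloor,\qquad\eta=k^{-3},\qquad b=\tfrac12\{k/(k-1)\}^{1/2},\qquad\Delta=\frac1{\eta\tau M}\le\frac{2k^5}{\tau N}.$$

Divide $[0,1)$ into $M$ equal cells. Let $p_i$ be the average of $G$ over cell $i$, and let $q_i=p_i(1-p_i)$. Let $\mathscr F_i$ be the history of the first $i$ cells.

On reaching cell $i$, choose an $\mathscr F_{i-1}$-measurable number $n_i\ge k$. Draw $n_i$ independent uniform times in the cell, and make the sacrifices in increasing order of time. This rule is irreversible, and the number of tumors found is conditionally binomial $(n_i,p_i)$. Let $\bar X_i$ be their proportion, and put $Y_i=n_i\bar X_i(1-\bar X_i)/(n_i-1)$. Then

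$$E(Y_i\mid\mathscr F_{i-1})=q_i,\qquad0\le Y_i\le b^2<1 .$$

The estimator $\hat\mu=1-M^{-1}\sum\bar X_i$ is unbiased. By orthogonality of martingale differences,

$$E(\hat\mu-\mu)^2=M^{-2}E\sum q_i/n_i=M^{-2}E\sum Y_i/n_i. \tag{3.1}$$

We track $q_i$ by a recursion of Beverton–Holt form. Set $x_1=0$, write $y_i=x_i+\tau^2$, and define

$$y_{i+1}=y_i\,\frac{1+\eta Y_i}{1+\eta x_i},\qquad\text{that is,}\qquad x_{i+1}=x_i+\frac{\eta y_i}{1+\eta x_i}(Y_i-x_i). \tag{3.2}$$

The coefficient of $Y_i-x_i$ lies in $(0,1)$, so $0\le x_i\le b^2$. Put

$$\xi_i=x_i/\sqrt{y_i},\qquad\hat S_i=M^{-1}\sum_{j\le i}\xi_j .$$

Both are $\mathscr F_{i-1}$-measurable, and

$$\xi_i\le\sqrt{x_i},\qquad\hat S_M\le b,\qquad\sqrt{y_i}\le\xi_i+\tau. \tag{3.3}$$

The next two lemmas hold for any choice of the $n_i$.

**LEMMA 3.1.** *On every sample path, and for all $0\le\gamma_1\le\dots\le\gamma_M$,*

$$M^{-1}\sum\gamma_iY_i/\sqrt{y_i}\le(1+\eta)\Big\{M^{-1}\sum\gamma_i\xi_i+2\Delta\gamma_M\Big\}.$$

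**PROOF.** Let $h_i=y_i^{-1/2}$, so that $0<h_i\le1/\tau$. From (3.2) and $\sqrt t\le1+(t-1)/2$,

$$\frac{h_{i+1}}{h_i}\le1+\frac{\eta(x_i-Y_i)}{2(1+\eta Y_i)}\le1+\frac{\eta x_i}2-\frac{\eta Y_i}{2(1+\eta)} .$$

Hence $h_iY_i/(1+\eta)\le\xi_i+2(h_i-h_{i+1})/\eta$. Multiply by $\gamma_i$ and add. Summation by parts gives $\sum\gamma_i(h_i-h_{i+1})\le\gamma_M/\tau$, and the lemma follows. □

**LEMMA 3.2.** *For every $G\in\mathscr G$,*

$$\|(\hat S_M-S)^+\|_2\le C(S/k+\Delta).$$

**PROOF.** Let $m=k^2+1$ and $\kappa=(1+\eta)^{m-1}\le e^{1/k}$. Define constants $x_i^*$ and $y_i^*=x_i^*+\tau^2$ by (3.2), with $x_1^*=0$ and with $\kappa q_i$ in place of $Y_i$. Then $0\le x_i^*\le\kappa/4<1$. We first show that

$$Ey_i^m\le(y_i^*)^m. \tag{3.4}$$

The mean value theorem gives $(1+\eta Y_i)^m\le1+m\eta\kappa Y_i$. Therefore

$$E\{(1+\eta Y_i)^m\mid\mathscr F_{i-1}\}\le(1+\eta\kappa q_i)^m .$$

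Also $\{y_i/(1+\eta x_i)\}^m=H(y_i^m)$, where $H(t)=(ct^{-1/m}+\eta)^{-m}$ and $c=1-\eta\tau^2$. Since $H'(t)=c(c+\eta t^{1/m})^{-m-1}$, the function $H$ is increasing and concave. Thus $Ey_{i+1}^m\le(1+\eta\kappa q_i)^mH(Ey_i^m)$, and (3.4) follows by induction.

Next fix $i$, and put $t=y_i/y_i^*$ and $t_0=\tau^2/y_i^*$. Since $t_0\le t\wedge1$, we have $\binom m2\{(t-1)^+\}^2\le t^m-t_0^m$. By (3.4),

$$\tbinom m2E\{(t-1)^+\}^2\le1-t_0^m\le m\,x_i^*/y_i^* .$$

If $t\le1$, then $\xi_i\le\sqrt{x_i^*}$. If $t>1$, then $\xi_i\le x_i/\sqrt{y_i^*}\le\sqrt{x_i^*}+(t-1)\sqrt{y_i^*}$. Hence $\|(\xi_i-\sqrt{x_i^*})^+\|_2\le\sqrt{2x_i^*}/k$. With $W=M^{-1}\sum\sqrt{x_i^*}$, Minkowski's inequality gives

$$\|(\hat S_M-W)^+\|_2\le\sqrt2\,W/k. \tag{3.5}$$

It remains to bound $W$, and here we use the monotonicity of $G$. Let $j$ be the first index, if there is one, with $x_j^*>\kappa q_j$. Then $j\ge2$ and $x_j^*\le\kappa q_{j-1}$, so $q_j<q_{j-1}$. Since the $p_i$ are nondecreasing, $p_j>\frac12$, and $q_i$ is nonincreasing for $i\ge j$. By induction, $x_i^*>x_{i+1}^*>\kappa q_i$ for $j\le i\le M$. For these $i$, writing $e_i=\sqrt{x_i^*}$, we obtain

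$$e_i-\sqrt{\kappa q_i}\le\frac{x_i^*-\kappa q_i}{e_i}=\frac{(1+\eta x_i^*)(e_i^2-e_{i+1}^2)}{\eta\,e_i(e_i^2+\tau^2)}\le\frac4\eta\int_{e_{i+1}}^{e_i}\frac{ds}{s^2+\tau^2}.$$

These bounds add up to at most $2\pi/(\eta\tau)$. For all other $i$ we have $e_i\le\sqrt{\kappa q_i}$. Therefore

$$W\le\sqrt\kappa\,M^{-1}\sum\sqrt{q_i}+2\pi\Delta. \tag{3.6}$$

Finally, $p_i$ and the values of $G$ on cell $i$ lie in $[G((i-1)/M),G(i/M)]$. These intervals do not overlap, and $\sigma$ has total variation 1. Hence

$$M^{-1}\sum\sqrt{q_i}\le S+1/M. \tag{3.7}$$

Since $1/M\le\Delta$, the lemma follows from (3.5)–(3.7). □

We now specify the rule. Extend $v$ linearly beyond $\frac12$ with slope $v'(\frac12-)$, and put $r_b=\int_0^bds/v'(s)$. Then $r(u)\le r_b\le2b\,r(u)$ and $r_bv'(0)\le b$. Define

$$\tau=\frac{r_bv'(0)}{2k},\qquad N'=N-(k+1)M,\qquad n_i=k+\Big\lceil\frac{N'}{r_b}\int_{\hat S_{i-1}}^{\hat S_i}\frac{ds}{v'(s)}\Big\rceil. \tag{3.8}$$

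Since $\hat S_M\le b$, at most $N$ animals are used on every sample path.

**LEMMA 3.3.** *For the rule* (3.8), *we have $\Delta\le4k^6/\{Nr(u)v'(0)\}$ and*

$$R_N(G)\le(1+C/k)\,r(u)\,Ev(\hat S_M+2\Delta).$$

**PROOF.** The bound on $\Delta$ is immediate. Let $\gamma_i$ be the average of $v'$ over $[\hat S_{i-1},\hat S_i]$, or $v'(\hat S_i)$ if this interval is a point. Then

$$v'(0)\le\gamma_1\le\dots\le\gamma_M\le v'(\hat S_M),\qquad M^{-1}\sum\gamma_i\xi_i=v(\hat S_M).$$

By Jensen's inequality, the integral in (3.8) is at least $\xi_i/(M\gamma_i)$. Also $N'\tau/(r_bM\gamma_i)\le N/(2kM)\le k$. Hence, by (3.3),

$$n_i\ge\frac{N'(\xi_i+\tau)}{r_bM\gamma_i}\ge\frac{N'\sqrt{y_i}}{r_bM\gamma_i}.$$

Substitution in (3.1) and Lemma 3.1 give

$$R_N(G)\le(N/N')\,r_b(1+\eta)\,E\{v(\hat S_M)+2\Delta v'(\hat S_M)\}.$$

By convexity, the expression in braces is at most $v(\hat S_M+2\Delta)$. Finally, $(N/N')\,2b(1+\eta)\le1+C/k$. □

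**PROOF OF THEOREM 1.** The lower bounds in (i) and (ii) are given by Corollary 2.3.

For (i), take $k=\lfloor N^{1/7}\rfloor$, so that $\Delta=O(1/k)$. Since $v$ is nondecreasing and Lipschitz, Lemma 3.2 gives $Ev(\hat S_M+2\Delta)\le v(S)+O(1/k)$ uniformly in $G$. As $v\le u$ and $u\ge u(0)>0$, Lemma 3.3 proves (i).

For (ii), let $B=Na^2r(u_a)$. This is increasing in $a$, so $\frac14\log N\le B\le N/4$. Take $k=\lfloor B^{1/7}\rfloor$, which tends to infinity uniformly in $a$. Since $v'(0)=a$, we have $\Delta\le4a/k$. Also $v(s)\le(s\vee a)^2$ for all $s\ge0$. By Lemma 3.2,

$$\{Ev(\hat S_M+2\Delta)\}^{1/2}\le(S\vee a)+\|(\hat S_M-S)^+\|_2+2\Delta\le(1+C/k)(S\vee a).$$

Lemma 3.3 and (2.2) now give (1.3). The case $a=N^{-1/2}$ is (1.4).

For (iii), note from (2.2) that $r(s^2+a^2)$ is less than 1 when $a>1/(2e)$ and greater than 1 when $a<1/(2e)$. By (i), the minimax regret is eventually at most $a^2$ in the first case and at least $a^2$ in the second. □

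## 4. Log-concave onset densities.

A log-concave density $g$ is bounded and has exponentially decreasing tails. Its *profile* $I(p)=g(G^{-1}(p))$ is positive and concave on $(0,1)$ [Bobkov (1996)]. Concavity implies

$$2I(\tfrac12)\,\sigma^2(p)\le I(p)\le2I(\tfrac12). \tag{4.1}$$

A *spending function* is an absolutely continuous nondecreasing map $F:[0,1]\to[0,1]$ with $F(0)=0$. It prescribes the design density $w=F'(G)g$. In terms of the profile, the spread and the variance (1.2) are

$$S[I]=\int_0^1\frac\sigma I\,dp,\qquad V_F[I]=\int_0^1\frac{\sigma^2}{F'I^2}\,dp .$$

Since $F_0'=1/(\pi\sigma)$, the arcsine rule has variance $V[I]=\pi\int_0^1\sigma^3I^{-2}\,dp$. This is the middle term of (1.5). Affine profiles correspond to densities that are log-linear on their support.

**LEMMA 4.1.** *Let $L(p)=\alpha(1-p)+\beta p$, where $\alpha,\beta\ge0$ are not both zero. Then*

$$S[L]=\frac{\pi}{2(\sqrt\alpha+\sqrt\beta)^2},\qquad V[L]=\tfrac32S[L]^2 .$$

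**PROOF.** Put $p=\sin^2(\vartheta/2)$, so that $\sigma=\frac12\sin\vartheta$ and $dp=\sigma\,d\vartheta$. Then $L=c^2(1-2\zeta\cos\vartheta+\zeta^2)$, where $c=(\sqrt\alpha+\sqrt\beta)/2$ and $\zeta=(\sqrt\beta-\sqrt\alpha)/(2c)$. Consider

$$A_j=\int_0^\pi\Big(\frac{\sin^2\vartheta}{1-2\zeta\cos\vartheta+\zeta^2}\Big)^jd\vartheta,\qquad j=1,2 .$$

Up to a constant factor, $A_j$ is the Newtonian potential of the unit sphere in $\mathbb R^{2j+2}$ at distance $|\zeta|$ from the center. It is therefore constant for $|\zeta|<1$. The integrand is at most 1, so the same value holds at $|\zeta|=1$.

Taking $\zeta=0$ gives $A_1=\pi/2$ and $A_2=3\pi/8$. It remains to note that $S[L]=A_1/(4c^2)$ and $V[L]=\pi A_2/(16c^4)$. □

**LEMMA 4.2.** *Every positive concave function $I$ on $(0,1)$ satisfies $V[I]\le\frac32S[I]^2$.*

**PROOF.** Let $D[I]=V[I]-\frac32S[I]^2$. Take the minimum of supporting lines at the first $n$ points of a dense sequence, and add $1/n$. These functions decrease to $I$. By monotone convergence, we may therefore assume that $I$ is piecewise affine and positive on $[0,1]$. We use induction on the number of corners, starting from Lemma 4.1.

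Let $p_0$ be the last corner, and put $\psi(p)=(p-p_0)^+$. Let $I_0$ be obtained from $I$ by prolonging the piece that precedes $p_0$. Put $I_s=I_0-s\psi$ for $0\le s\le s_1$, where $I_{s_1}=I$. Since $D[I_0]\le0$ by induction, it suffices to prove that $D[I_s]$ is nonincreasing.

Fix $s$, and let $L$ be the affine function that agrees with $I_s$ on $[p_0,1]$. By concavity, $L\ge I_s>0$ on $[0,1]$, so $S[I_s]\ge S[L]$. Hence

$$\frac d{ds}D[I_s]=\int_0^1\psi\Big(\frac{2\pi\sigma^3}{L^3}-\frac{3S[I_s]\sigma}{L^2}\Big)dp\le\int_0^1\psi f\,dp,\qquad f=\frac\sigma{L^3}\big(2\pi\sigma^2-3S[L]L\big).$$

Differentiating the identity $D[L]=0$ in the coefficients of $L$ shows that $f$ is orthogonal to all affine functions. The last factor in $f$ is a concave quadratic that is negative at 0 and at 1. Since $\int f=0$, this factor is positive precisely on some interval $(p_1,p_2)$.

Let $\chi$ be the affine function that agrees with $\psi$ at $p_1$ and $p_2$. As $\psi$ is convex, $(\psi-\chi)f\le0$ everywhere. Thus $\int\psi f=\int(\psi-\chi)f\le0$. □

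**LEMMA 4.3.** *Let $F$ be a spending function with $V_F[L]\le\lambda S[L]^2$ for all affine $L$ that are positive on $[0,1]$. Then $\lambda\ge\frac32$, and $\lambda=\frac32$ implies $F=F_0$.*

**PROOF.** Let $L_c(p)=(1-c)(1-p)+cp$ for $0\le c\le1$. By Fatou's lemma, the hypothesis extends to $c=0$ and $c=1$. Let $\Lambda$ be twice Lebesgue measure on $[0,1]$ plus unit masses at 0 and 1. Then

$$\int L_c(p)^{-2}\,d\Lambda(c)=\frac2{p(1-p)}+\frac1{(1-p)^2}+\frac1{p^2}=\sigma(p)^{-4}.$$

Since $\int F'\le1$, the Cauchy–Schwarz inequality gives

$$\int V_F[L_c]\,d\Lambda=\int_0^1\frac{dp}{\sigma^2F'}\ge\Big(\int_0^1\frac{dp}\sigma\Big)^2=\pi^2,$$

with equality exactly when $F=F_0$. The case $F=F_0$ and Lemma 4.1 give $\frac32\int S[L_c]^2d\Lambda=\pi^2$. Both assertions follow. □

**PROOF OF THEOREM 2.** In view of Lemmas 4.1 and 4.2, it remains to implement the arcsine rule. For large $N$ put

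$$K=\lceil\log N\rceil,\quad\ell=K^{-7},\quad M=K^9,\quad m=\lfloor N/K^{10}\rfloor,\quad N'=N-2mM,\quad t_i=i\ell .$$

For $0\le i<M$, sacrifice $m$ animals at age $t_i$, and let $\hat G_i$ be the proportion with tumors. Put $\hat F_i=\max_{j\le i}F_0(\hat G_j)$ and $\hat F_{-1}=0$. Then sacrifice

$$n_i=m+\lfloor N'(\hat F_i-\hat F_{i-1})\rfloor$$

animals at ordered uniform times in $[t_i,t_{i+1})$. The rule is irreversible and uses at most $N$ animals.

Define $\bar X_i$ and $q_i$ for these cells as in Section 3, and let $\hat\mu=\ell\sum(1-\bar X_i)$. Its bias has size $\int_{K^2}^\infty(1-G)\,dt=o(1/N)$, and its variance is $\ell^2E\sum q_i/n_i$.

By Hoeffding's inequality, $\max_i|\hat G_i-G(t_i)|\le N^{-1/4}$ outside an event of probability $o(N^{-2})$. That event contributes $o(1)$ to $R_N(G)$. Since $|F_0(p)-F_0(p')|\le|p-p'|^{1/2}$, outside it we have $|\hat F_i-F_0(G(t_i))|\le N^{-1/8}$. Hence, for large $N$,

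$$m/2\le n_i-N'\int_{t_{i-1}}^{t_i}w\,dt\le3m/2,$$

where $w=g/\{\pi\sigma(G)\}$ on $\{0<G<1\}$ and $w=0$ elsewhere.

On $[t_i,t_{i+1})$, let $\bar q=q_i$ and let $\bar w$ be the average of $w$ over $[t_{i-1},t_i]$. Put $\varepsilon=m/(2N'\ell)\sim1/(2K^3)$. Up to a term $o(1)$, the risk $R_N(G)$ then lies between the two numbers

$$\frac N{N'}\int_0^{K^2}\frac{\bar q}{\bar w+j\varepsilon}\,dt,\qquad j=1,3. \tag{4.2}$$

By (4.1), $w\ge c\,\sigma(G)$ with $c=2I(\frac12)/\pi$. Also $G$ is Lipschitz, and $|\sigma(p)-\sigma(p')|\le|p-p'|^{1/2}$. Therefore $\bar w\ge c\sqrt{\bar q}-O(\sqrt\ell)$ uniformly. Since $\sqrt\ell=o(\varepsilon)$, the integrands in (4.2) are eventually bounded by

$$\sqrt{\bar q}/c\le\{1-G(t-1)\}^{1/2}/c,$$

which is integrable. They converge to $\sigma^2(G)/w$ on $\{0<G<1\}$ and to 0 elsewhere. Dominated convergence proves (1.5).

For uniformity, let $G_N\in\mathscr G$ have log-concave densities, profiles $I_N$ and spreads in $[a,\frac12]$. By (4.1), $I_N(\frac12)$ is bounded away from 0 and $\infty$. Thus the preceding bounds are uniform, and the $G_N$ are uniformly Lipschitz.

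Every subsequence has a further subsequence along which $G_N\to G$ uniformly and $I_N\to I$ locally uniformly, with $I$ positive and concave. The densities $I_N(G_N)$ then converge locally uniformly on $\{0<G<1\}$ to $I(G)=G'$. Dominated convergence in (4.2) gives $R_N(G_N)\to V[I]$, while $S(G_N)\to S[I]$. Lemma 4.2 completes the proof. □

**REMARK.** Lemma 4.3 concerns spending functions only. We have not determined the best constant in (1.5) among all irreversible rules.

## 5. Comparison with other schedules.

For a given procedure, let

$$\lambda_N=\sup_{G\in\mathscr G}R_N(G)/(S(G)\vee a)^2 .$$

The next theorem separates the effect of (1.1) from that of adaptation. Its ideas, a pilot sample and a least-sampled interval, are familiar; for the latter see Lau and Scarlett (2025). We include the proof because the comparison with (1.3) requires uniformity in $G$.

**THEOREM 3.** *Let $a=a_N\le\frac12$ and $Na^2\to\infty$.*

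(i) *Without the constraint* (1.1), *the infimum of $\lambda_N$ tends to 1. This is attained by two successive irreversible experiments, the first of which uses $o(N)$ animals.*

(ii) *If also $a\to0$, the infimum of $\lambda_N$ over schedules that do not depend on the data is asymptotic to $1/(2a)$.*

**PROOF.** (i) The case $J=1$ of Lemma 2.1 does not use (1.1), and it gives the lower bound.

For the upper bound, use the notation of Section 3 with $k=\lfloor(Na^2)^{1/7}\rfloor$ and $\tau=a/(2k)$, so that $\Delta\le4a/k$. Run a first cohort with $k$ animals in each cell, and compute $y_i$, $\xi_i$ and $\tilde S=\hat S_M\vee a$. With $N''=N-(2k+1)M$, run a second cohort with

$$n_i=k+\lceil N''\xi_i/(M\tilde S)\rceil\ge N''\sqrt{y_i}/(M\tilde S).$$

Compute $\hat\mu$ from the second cohort alone. Then $R_N(G)\le(N/N'')E(\tilde SQ)$, where $Q=M^{-1}\sum q_i/\sqrt{y_i}$.

Let $Z=M^{-1}\sum(q_i-Y_i)/\sqrt{y_i}$, with $Y_i$ from the first cohort. By Lemma 3.1, $Q\le(1+\eta)(\hat S_M+2\Delta)+Z$. Since $Z$ is a sum of martingale differences, Lemmas 3.1 and 3.2 give

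$$EZ^2\le M^{-2}E\sum Y_i/y_i\le\frac{1+\eta}{\tau M}E(\hat S_M+2\Delta)\le Ck^{-4}(S\vee a)^2 .$$

Thus both $\|\tilde S\|_2$ and $\|Q\|_2$ are at most $(1+C/k)(S\vee a)$, and the Cauchy–Schwarz inequality proves (i).

(ii) Among $J=\lfloor1/(2a)\rfloor$ disjoint half-open intervals of length $2a$, one receives at most $N/J$ sacrifices on average. Let $G$ equal 0 before this interval, $\theta$ on it and 1 after it. Then $S(G)\le a$. The proof of Lemma 2.1, with a single parameter and $\delta=1/\log N$, gives

$$\lambda_N\ge\frac{1-\delta^2}{1/J+\pi^2/(\delta^2N)}\sim\frac1{2a}.$$

Conversely, make one sacrifice at a uniform time in each of $N$ equal cells. By (3.7) with $M=N$, the risk is $N^{-1}\sum q_i\le(S+1/N)/2$, which gives the matching upper bound. □

For $a=N^{-\alpha}$ with $0<\alpha<\frac12$, Theorems 1 and 3 give the following asymptotic minimax factors.

| Fixed schedule | One cohort, adaptive | Two successive cohorts |
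|:-:|:-:|:-:|
| $\frac12N^{\alpha}$ | $\frac\alpha2\log N$ | $1$ |

The tuning constants in Sections 3–5 were chosen for the proofs, and we make no claim about their performance at moderate $N$.
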